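# The Iterates of a Stochastic Quasi-Newton Method Can Diverge on a Convex Quadratic for Step Size Exponents Between 1/2 and 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the stochastic damped and regularized limited memory BFGS method (Sd-REG-LBFGS) of Chen, Wu, Chan and Lam allows step sizes of order $k^{-\upsilon}$ with $1/2<\upsilon<1$. It concludes that the gradient tends to zero almost surely. We ask when this can be strengthened to convergence of the iterates.

Fix $\upsilon\in(1/2,2/3)$ and any admissible memory size, interval length, constant batch size and regularization parameters. We construct a singular convex quadratic with bounded i.i.d. additive gradient noise on which the iterates almost surely escape to infinity from every initial point. The growth exponent can be made arbitrarily close to $1-3\upsilon/2$. When the regularization is small relative to the floor on the initial scaling, a coercive convex variant has bounded iterates that accumulate on a whole segment. Stochastic gradient descent converges on both problems.

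The threshold $2/3$ and the growth exponent are sharp for problems with smooth convex samples, bounded variance and a Polyak–Łojasiewicz objective. The endpoint $\upsilon=2/3$ is left open.

## I. Introduction

Stochastic approximation has been run under the step size conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ since the work of Robbins and Monro [2]. Consider a smooth convex objective that has a minimizer, with gradient noise of bounded variance. Under these conditions the iterates of stochastic gradient descent (SGD) converge almost surely, even if the minimizer is not unique. The reason is that the squared distance to each minimizer is almost a supermartingale [3].

Stochastic quasi-Newton methods multiply the stochastic gradient by a matrix built from past correction pairs. A regularized BFGS update was introduced in [4], and pairs formed from averaged iterates in [5]. Powell's damping [6] was adapted to stochastic nonconvex problems in [7]. The Sd-REG-LBFGS method of [1] combines these three devices, and [8] adds explicit eigenvalue control to the method of [7]. For merely convex problems, [9] proves convergence of the objective values using a vanishing regularization.

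In [1], [7] and [8], convergence to a stationary point means that $\nabla f(x_k)\to0$. This leaves open whether $x_k$ has a limit. The distance argument for SGD extends to variable metrics under a summability condition on their changes [10], but a limited memory matrix driven by noise need not settle. The related question of how quickly a preconditioner must stabilize for a central limit theorem is studied in [11].

The closest results use a Łojasiewicz inequality. For steps of order $k^{-\upsilon}$, the analysis of Tadić [12] gives convergence of bounded SGD iterates when $\upsilon>3/4$. Dereich and Kassing [13] reach $\upsilon>2/3$ for bounded martingale noise, and they allow any drift comparable in size and angle to $-\nabla f$. They suggest that their theorem fails for smaller exponents, on the evidence of a nonconvergent stochastic differential equation constructed in [14]. That example does not decide what a given algorithm does, or what happens on convex problems.

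Known failures of related methods have other causes. Deterministic BFGS-type methods can fail through nonconvexity [15], [16] or nonsmoothness [17]. The smooth convex counterexamples of [18] rely on specially constructed level sets. The Adam counterexample of [19] uses a preconditioner that depends on the current sample. In our main example the objective is a convex quadratic, and the matrices are uniformly positive definite, bounded, and independent of the current sample. We prove the following.

- **Divergence on a quadratic.** For all admissible parameters and every $\upsilon\in(1/2,2/3)$, there is a convex quadratic with bounded i.i.d. additive noise on which $\|x_k\|\to\infty$ almost surely (Theorem 1(A)). It satisfies the assumptions of [1]. Hence [1, Lemma 4] cannot be strengthened to convergence of the iterates on this part of the step size range.
- **Bounded nonconvergence.** If the parameters of [1] also satisfy $\beta\ge\gamma+4\delta$, there is a coercive convex problem on which the iterates sweep a segment of minimizers forever (Theorem 1(B)). Thus the exponent $2/3$ in [13] cannot be lowered for bounded noise, even for this algorithm on convex functions.
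- **Sharpness and a remedy.** For smooth convex samples, bounded variance and a Polyak–Łojasiewicz objective, the iterates converge when $\upsilon>2/3$. Otherwise they grow no faster than $k^{1-3\upsilon/2+o(1)}$. On convex quadratics, sufficiently fast growing update intervals restore convergence for all $\upsilon\in(1/2,1)$ (Theorem 2).

The mechanism is as follows. Noise keeps the gradient at size about $\sqrt{\eta_k}$. Occasionally all samples that enter one correction pair are equally small, and the pair then mixes the gradient with the mean of these small samples. The resulting matrix turns the gradient toward a flat direction, always to the same side. This produces a displacement of nearly $\eta_k^{3/2}$ per iteration.

We use three standard tools: nearly orthogonal noise directions, similar to those in [20]; a coupling that contracts on average [21]; and a discrete form of Tanaka's formula.

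Section II recalls the algorithm. Section III constructs the examples and proves divergence. Section IV proves the converse results, and Section V concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1_E$ is the indicator of an event $E$. The $\sigma$-field $\mathcal F_k$ is generated by all samples drawn before the gradient batch of iteration $k$. We write $G_k=\|\nabla f(x_k)\|$. An integer is *dyadic* if it is a power of two.

## II. Problem Formulation

We minimize $f(x)=\mathbb E[F(x,\xi)]$ using i.i.d. samples of $\xi$.

*Assumption 1.* Each $F(\cdot,\xi)$ is convex and twice continuously differentiable, with $\|\nabla^2F\|\le\rho$. The sample gradient is unbiased and has variance at most $\sigma^2$.

*Assumption 2.* The step sizes are positive and nonincreasing, and $\eta_k/\eta_{k+1}=1+O(1/k)$. For some $\upsilon\in(1/2,1)$, the sequence $k^\upsilon\eta_k$ has a finite positive limit.

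Assumption 2 covers the steps $c_1/(k^\upsilon+c_2)$ of [1, Theorem 1] and the pure powers of [13].

The parameters of Sd-REG-LBFGS are the memory size $M\ge1$, the interval length $L\ge1$, the batch size $m\ge1$, and constants $\beta,\gamma,\delta$. We call them *admissible* if $\beta>0$ and $0\le\gamma\le0.8\delta$. With $t(k)=\lfloor k/L\rfloor$, the iteration is

$$x_{k+1}=x_k-\eta_kH_{t(k)}\bar g_k, \tag{1}$$

where $\bar g_k$ is the mean of $m$ sample gradients at $x_k$.

Let $\bar x_0=x_0$, and let $\bar x_j=L^{-1}\sum_{k=(j-1)L}^{jL-1}x_k$ for $j\ge1$. The $j$-th correction pair consists of $s_j=\bar x_{j+1}-\bar x_j$ and the difference $y_j$ of the gradients of one mini-batch at these two points. Define

$$\tau_{j+1}=\max\Big\{\frac{y_j^Ty_j}{s_j^Ty_j}+\gamma,\ \beta\Big\},\qquad A_j=0.8(\tau_{j+1}+\delta)-\gamma,$$

$$\theta_j=\frac{A_j}{\max\{A_j,\ \tau_{j+1}+\delta-s_j^Ty_j/\|s_j\|^2\}},\qquad \tilde y_j=\theta_jy_j+(1-\theta_j)(\tau_{j+1}+\delta)s_j-\gamma s_j. \tag{2}$$

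Set $H_0=H_1=I$. For $t\ge2$, start from $B=\tau_tI$ and apply

$$B\leftarrow B+\frac{\tilde y_j\tilde y_j^T}{s_j^T\tilde y_j}-\frac{Bs_js_j^TB}{s_j^TBs_j}+\gamma I \tag{3}$$

for $j=\max\{0,t-M\},\dots,t-1$. Then put $H_t=B^{-1}$. This is Algorithm 1 of [1]. In degenerate cases, we read $y_j^Ty_j/s_j^Ty_j$ as zero if $y_j=0$, and we omit the rank-one terms if $s_j=0$.

The matrix $H_t$ is $\mathcal F_{tL}$-measurable. Expanding the averages gives, for $j\ge1$,

$$s_j=\sum_{k\in I_j}w_{jk}(x_{k+1}-x_k),\qquad I_j=\{(j-1)L,\dots,(j+1)L-2\},\qquad w_{jk}=1-\frac{|k+1-jL|}{L}. \tag{4}$$

Thus $s_j$ involves $n:=m(2L-1)$ gradient samples, which we call the samples of $I_j$. A sample of iteration $k$ has weight $w_{jk}/m\ge1/(mL)$, and the $n$ weights sum to $L$.

The next lemma follows the argument of [7] and [1].

*Lemma 1.* Under Assumption 1, there are constants $0<h_-\le h_+$, depending only on $M,\beta,\gamma,\delta,\rho$, such that $h_-I\preceq H_t\preceq h_+I$ for all $t$.

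*Proof.* Convexity gives $\|y_j\|^2\le\rho\,s_j^Ty_j$, so $\beta\le\tau_{j+1}\le\max\{\rho+\gamma,\beta\}$. By (2), $0<\theta_j\le1$ and

$$s_j^T\tilde y_j\ge0.2(\tau_{j+1}+\delta)\|s_j\|^2,\qquad \|\tilde y_j\|\le(\rho+\tau_{j+1}+\delta+\gamma)\|s_j\|.$$

Each update (3) therefore increases $\|B\|$ by a bounded amount.

Without the term $\gamma I$, the inverse of the updated matrix is $V^TB^{-1}V+s_js_j^T/s_j^T\tilde y_j$, where $V=I-\tilde y_js_j^T/s_j^T\tilde y_j$ is bounded. Adding $\gamma I$ only decreases the inverse. Since there are at most $M$ updates, both bounds follow. ∎

## III. The Proposed Examples

### A. The Objective and the Noise

Fix admissible parameters and $\alpha\in(0,1/4]$. A probability $q\in(0,1/2]$ and a dimension $d\ge4$ will be chosen in Lemma 5.

Write $x=(u,z)\in\mathbb R^d\times\mathbb R$. Let $e=(0,1)$ and $\Pi=I-ee^T$, and identify $\mathbb R^d$ with the range of $\Pi$. Put

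$$a=\max\{\beta-\gamma,4\delta\}>0,\qquad f(x)=\frac a2\|u\|^2+\psi(z),\qquad F(x,\xi)=f(x)+\xi^Tx.$$

The noise is

$$\xi=r(\zeta+be), \tag{5}$$

where $\zeta$ is uniform on the unit sphere of $\mathbb R^d$ and independent of the radius $r$. It depends on a sign function $\chi:(0,1)\to\{-1,1\}$ as follows.

- With probability $q$, we take $r=U^{n/\alpha}$ with $U$ uniform on $(0,1)$, and $b=\chi(r)/\sqrt n$.
- With probability $1-q$, we take $r=1$ and $b=b_0$.

The constant $b_0$ is determined by $\mathbb E\xi=0$. Then $|b_0|\le2q$ and $\|\xi\|\le2r\le2$. If $R_j$ is the largest radius among the samples of $I_j$, then

$$\mathbb P(R_j\le s)=q^ns^\alpha\qquad(0<s<1). \tag{6}$$

We use two choices of $\psi$ and $\chi$.

**Problem A.** Take $\psi=0$ and $\chi\equiv1$. The minimizers form the line $u=0$.

**Problem B.** Assume $\beta\ge\gamma+4\delta$, so that $a=\beta-\gamma$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

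$$\psi''(z)=a\min\{1,\max\{|z|-1,0\}\}.$$

Let $\chi(r)=(-1)^i$ when $i!\le\log(1/r)<(i+1)!$ for an integer $i\ge1$, and let $\chi(r)=1$ otherwise. The objective is coercive, and its minimizers form the segment $\{0\}\times[-1,1]$.

Both problems satisfy Assumption 1 with $\rho=a$. In both, $\min f=0$ and $\psi''\le\sqrt{2a|\psi'|}$. The noise cancels in $y_j$, and $\bar g_k=\nabla f(x_k)+\bar\xi_k$, where $\bar\xi_k$ is the batch mean of the noise.

For $j\ge1$, we have $\Pi s_j\ne0$ almost surely. Indeed, the direction $\zeta$ of the last sample of $I_j$ has no atoms and enters $\Pi s_j$ through an invertible matrix. Hence $y_j^Ty_j/s_j^Ty_j=a$ in Problem A. In Problem B this ratio is at most $a=\beta-\gamma$. In both cases, almost surely,

$$\tau_t=\tau:=a+\gamma\qquad(t\ge2).$$

In the rest of this section, positive constants $c,C$ depend only on the algorithm parameters and $\alpha$. **They do not depend on $q$ or $d$.** Constants $c',C'$ and the symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $q$, $d$, $x_0$ and the step sizes.

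### B. Properties of the Limited Memory Matrices

Let $\mathcal H$ denote the inverse of the matrix obtained from (2)–(3) with $M$ pairs, when every scaling factor is set to $\tau$. Multiplying a pair by a nonzero scalar does not change $\mathcal H$. We therefore regard it as a function of pairs $(s,y)$ with $\|s\|=1$ and $\|y\|\le a$. The proof of Lemma 1 applies to $\mathcal H$. Put $\nu=\tau+M\gamma$.

*Lemma 2.*

(a) $\mathcal H$ is Lipschitz in the pairs, with constant $C$.

(b) $\mathcal H-\nu^{-1}I$ vanishes on the orthogonal complement of the vectors in the pairs. In particular, its rank is at most $2M$.

(c) Let $v$ be a unit vector with $|e^Tv|\le\|\Pi v\|$. Suppose that one pair is $(v,a\Pi v)$, and that every other pair is $(s,as)$ with $s$ orthogonal to $v$ and $e$. Then

$$\Pi\mathcal He=\kappa\,(e^Tv)\,\Pi v\qquad\text{for some }\kappa\in[c,C].$$

*Proof.* (a) Formulas (2)–(3) involve a bounded number of sums, products, maxima and quotients of bounded quantities. All denominators are bounded away from zero, as are the eigenvalues of the matrix that is inverted. None of these bounds involves the dimension.

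(b) By induction, after $i$ updates the symmetric matrix $B-(\tau+i\gamma)I$ has its range in the span of the vectors in the pairs.

(c) Let $P$ be the plane with orthonormal basis $\Pi v/\|\Pi v\|$ and $e$. Write $v=(v_1,v_2)$ in this basis. Since $a\ge4\delta$ and $\gamma\le0.8\delta$,

$$av_1^2\ge a/2\ge\gamma+0.2(\tau+\delta).$$

The special pair therefore has $\theta=1$ and $\tilde y=((a-\gamma)v_1,-\gamma v_2)$.

Every update leaves $P$ invariant, and the other pairs only add $\gamma I$ on $P$. If the special pair is the $\ell$-th newest, the final restriction to $P$ is

$$B_P=(\nu-\ell\gamma)(I-vv^T)+\frac{\tilde y\tilde y^T}{v^T\tilde y}+\ell\gamma I.$$

The off-diagonal entry of $B_P^{-1}$ is $\kappa v_1v_2$, where

$$\kappa=\frac1{\det B_P}\Big(\nu-\ell\gamma+\frac{\gamma(a-\gamma)}{v^T\tilde y}\Big).$$

Since $a\ge\gamma$, the bracket lies between $a$ and $C$. The determinant lies in $[h_+^{-2},h_-^{-2}]$. ∎

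### C. The Size of the Gradient

*Lemma 3.* Under Assumption 2, the following hold for both problems.

(a) The sequences $f(x_k)$ and $G_k$ are bounded by a deterministic constant.

(b) There is $\lambda=\lambda(\upsilon)>0$ such that, almost surely, $f(x_k)\to0$ and $G_k\le k^{-2\lambda}$ for all large $k$.

(c) If $\upsilon<2/3$, then almost surely, for all large dyadic $N$,

$$\sum_{k=N}^{2N-1}G_k^{1+\alpha}\ge c'N\eta_N^{(1+\alpha)/2}.$$

*Proof.* (a) Smoothness and $\|\bar\xi_k\|\le2$ give

$$f(x_{k+1})\le f(x_k)-\eta_k(h_-G_k^2-2h_+G_k)+\tfrac a2\eta_k^2h_+^2(G_k+2)^2.$$

Once $\eta_k$ is small, $f$ decreases whenever $G_k$ exceeds a constant. Moreover, $f$ is bounded on every set on which its gradient is bounded. Hence $f(x_k)$ is bounded, and so is $G_k^2\le2af(x_k)$.

(b) By (a),

$$\mathbb E[f(x_{k+1})\mid\mathcal F_k]\le f(x_k)-h_-\eta_kG_k^2+C'\eta_k^2.$$

The distance from $x_k$ to the set of minimizers is bounded, so convexity gives $f(x_k)=O(G_k)$. It follows that $\sum_k\eta_k(\mathbb Ef(x_k))^2<\infty$. Thus some $k\in[N/2,N]$ satisfies $\mathbb Ef(x_k)=O(N^{-(1-\upsilon)/2})$.

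From this index on, apply the maximal inequality to the nonnegative supermartingale $f(x_k)+C'\sum_{i\ge k}\eta_i^2$. With $10\lambda=\min\{(1-\upsilon)/2,\,2\upsilon-1\}$, we obtain

$$\mathbb P\Big(\sup_{k\ge N}f(x_k)\ge N^{-5\lambda}\Big)=O(N^{-5\lambda}).$$

The claim follows from the Borel–Cantelli lemma along dyadic $N$ and from $G_k^2\le2af(x_k)$.

(c) The function $\phi(u)=(\|u\|^2+\eta_N)^{1/2}$ is convex and 1-Lipschitz, and $\nabla^2\phi\succeq\eta_N\phi^{-3}I$. Let $N\le k<2N$.

The step has length $O(\eta_N)$. So if $N$ is large and $\|u_k\|\le\sqrt{\eta_N}$, then $\nabla^2\phi\succeq c\eta_N^{-1/2}I$ along the step. Given the radii, the directions $\zeta$ are independent and centered, which gives

$$\mathbb E[\|u_{k+1}-u_k\|^2\mid\mathcal F_k]\ge\eta_k^2h_-^2/(2m).$$

Taylor's formula now yields

$$\begin{aligned}\mathbb E[\phi(u_{k+1})\mid\mathcal F_k]-\phi(u_k)&\ge-h_+\eta_kG_k+c'\eta_N^{3/2}\mathbf 1_{\{\|u_k\|\le\sqrt{\eta_N}\}}\\&\ge c'\eta_N^{3/2}-C'\eta_NG_k.\end{aligned}$$

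In the second line we used that the indicator is at least $1-G_k/(a\sqrt{\eta_N})$.

Sum over $N\le k<2N$. The telescoping term is bounded by (a). The martingale term has second moment $O(N\eta_N^2)$, which is summable over dyadic $N$, so it tends to zero almost surely. Since $N\eta_N^{3/2}\to\infty$, we eventually have $N^{-1}\sum_kG_k\ge c'\sqrt{\eta_N}$. Jensen's inequality completes the proof. ∎

*Remark.* By (a), the sample gradients are bounded along the iterates. Both problems therefore satisfy Assumptions 1 and 2 of [1].

### D. The Drift Along the Minimizers

Fix a large $N$ and an index $k\in[N,2N)$. Put

$$W=\lceil\log^2N\rceil,\qquad t=t(k),\qquad t_0=\lceil(k-W)/L\rceil,$$

$$g=\nabla f(x_{k-W}),\qquad G=\|g\|,\qquad \pi=q^nG^\alpha,\qquad \varepsilon=\sqrt{q+1/d}.$$

In this subsection, all probabilities and expectations are conditional on $\mathcal F_{k-W}$, and we assume

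$$\eta_N^{3/4}\le G\le N^{-\lambda}. \tag{7}$$

The $O$ and $o$ terms refer to $N\to\infty$. They are uniform in $k$ and in the histories satisfying (7). Since $\alpha\le1/4$, we have $W\eta_N=o(G\pi)$ and $\sqrt G=o(\pi)$.

Over the last $W$ iterations, the iterates move by $O(W\eta_N)$, and the step size changes by a factor $1+O(W/N)$. Hence, for $t_0<j<t$, formula (4) and the bound $\psi''\le\sqrt{2a|\psi'|}$ give

$$s_j^*:=-\frac{s_j}{\eta_k}=\sum_{i\in I_j}w_{ji}H_{t(i)}(g+\bar\xi_i)+O(W\eta_N),\qquad \|y_j-a\Pi s_j\|=O(\sqrt G)\|s_j\|. \tag{8}$$

We compare the algorithm with a reference sequence that has the same noise and no gradient. Split $\sum_{i\in I_j}w_{ji}\bar\xi_i=v_j'+v_j''$ according to whether $i<jL$ or $i\ge jL$. Set

$$s_j^0=e\quad(j\le t_0),\qquad s_j^0=H_{j-1}^0v_j'+H_j^0v_j''\quad(j>t_0),$$

where $H_j^0$ is $\mathcal H$ evaluated at the pairs $(s_i^0,a\Pi s_i^0)$ for $j-M\le i<j$.

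Replacing every $\zeta$ by $-\zeta$ preserves the law of the noise and changes the sign of $\Pi H_t^0e$. Therefore

$$\mathbb E[\Pi H_t^0e\mid\text{all radii}]=0. \tag{9}$$

Let $Q_j=H_j-H_j^0$, which has rank at most $4M$. Let $\Delta_j$ be the distance between the unit vectors along $s_j^*$ and $s_j^0$. Lemma 2(a) and (8) give

$$\|Q_j\|\le C\sum_{i=j-M}^{j-1}\Delta_i+o(\pi)\qquad(t_0+M<j\le t). \tag{10}$$

*Lemma 4.* There is $\varepsilon_0>0$, depending only on the algorithm parameters and $\alpha$, with the following property. Let $\varepsilon\le\varepsilon_0$, fix $\Lambda\ge1$, and let $N$ be large. Then, under (7),

$$\mathbb E\|Q_t\|\le C\pi,\qquad \mathbb E[\Delta_j\mathbf 1_{\{R_j>\Lambda G\}}]\le C(\varepsilon+\Lambda^{\alpha-1})\pi\quad(t-M\le j<t).$$

*Proof.* Fix $t_0<j<t$. Let $R'$ and $R''$ be the largest radii occurring in $v_j'$ and $v_j''$. If $L=1$, then $v_j''=0$; in that case put $R''=0$ and omit the estimates that concern $v_j''$.

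*Step 1: the reference pair is seldom short.* A ball of radius $s$ contains $\zeta$ with probability at most $\min\{1,s^{d-1}\}\le s^3$. Indeed, its intersection with the sphere lies on the boundary of a convex subset of the ball, and surface area is monotone on convex bodies.

Condition on the radii of $I_j$. Apply this bound to the sample of largest radius in $v_j''$. Since $H_j^0\succeq h_-I$,

$$\mathbb P(\|s_j^0\|\le s\mid\mathcal F_{jL},\text{radii})\le C(s/R'')^3.$$

The event $\|s_j^0\|\le s$ also forces $\|v_j'\|\le C(s+R'')$. Applying the same bound to $v_j'$ gives

$$\mathbb P(\|s_j^0\|\le s\mid\mathcal F_{(j-1)L},\text{radii})\le C\Big(\frac{s+R''}{R'}\Big)^3\min\Big\{1,\Big(\frac s{R''}\Big)^3\Big\}\le C\Big(\frac s{R'}\Big)^3.$$

In particular, $s_j^0\ne0$ almost surely. Integrating the tails, we obtain

$$\mathbb E\Big[\frac{R'^2}{\|s_j^0\|^2}\Bigm|\mathcal F_{(j-1)L},\text{radii}\Big]\le C,\qquad \mathbb E\Big[\frac{R''^2}{\|s_j^0\|^2}\Bigm|\mathcal F_{jL},\text{radii}\Big]\le C. \tag{11}$$

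*Step 2: one pair.* By (8), the vector $s_j^*-s_j^0$ differs from $Q_{j-1}v_j'+Q_jv_j''$ by at most $CG$. Hence

$$\Delta_j\le2\,\frac{\|Q_{j-1}v_j'\|+\|Q_jv_j''\|}{\|s_j^0\|}+C\min\Big\{1,\frac G{\|s_j^0\|}\Big\}. \tag{12}$$

For a fixed matrix $Q$ of rank at most $4M$, we have $\mathbb E\|Q\zeta\|^2\le4M\|Q\|^2/d$. Also $\mathbb Eb^2\le3q$. Therefore $\mathbb E\|Q\xi/r\|^2\le C\varepsilon^2\|Q\|^2$.

The matrix $Q_{j-1}$ is $\mathcal F_{(j-1)L}$-measurable. So the conditional second moment of $\|Q_{j-1}v_j'\|/R'$ is at most $C\varepsilon^2\|Q_{j-1}\|^2$. The corresponding bound holds for $\|Q_jv_j''\|/R''$ given $\mathcal F_{jL}$. By the conditional Cauchy–Schwarz inequality and (11), the first term of (12) has expectation at most

$$C\varepsilon\,(\mathbb E\|Q_{j-1}\|+\mathbb E\|Q_j\|). \tag{13}$$

Given the radii, the second term of (12) has expectation at most $C\min\{1,G/R_j\}$, again by (11). From (6), for large $N$,

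$$\mathbb E\Big[\frac G{R_j}\mathbf 1_{\{R_j>\Lambda G\}}\Big]\le\frac\alpha{1-\alpha}\Lambda^{\alpha-1}\pi+G\le\Lambda^{\alpha-1}\pi,\qquad \mathbb E\min\Big\{1,\frac G{R_j}\Big\}\le2\pi. \tag{14}$$

*Step 3: contraction.* Combining (10) with (12)–(14) gives

$$\mathbb E\|Q_j\|\le C\varepsilon\max_{j-M-1\le i<j}\mathbb E\|Q_i\|+C\pi\qquad(t_0+M<j\le t).$$

Choose $\varepsilon_0$ so that $C\varepsilon_0\le1/2$. By induction,

$$\mathbb E\|Q_j\|\le2C\pi+2h_+2^{-\lfloor(j-t_0)/(M+1)\rfloor}.$$

For $j\ge t-M-1$, the last term decays faster than any power of $N$, so it is $o(\pi)$. This proves the first claim. The second follows by substituting these bounds into (12)–(14). ∎

*Lemma 5.* There are $q$, $d$ and $c_1>0$, depending only on the algorithm parameters and $\alpha$, such that the following holds for large $N$. Let $\omega\in\{-1,1\}$. Suppose that (7) holds, that $\chi=\omega$ on $[G^2,\sqrt G]$, and that $\omega e^Tg\ge0$. Then

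$$\omega\,\mathbb E[e^TH_t\nabla f(x_k)]\ge c_1G^{1+\alpha}.$$

*Proof.* We treat $\omega=1$, since the other case is its mirror image in $z$. Put $\hat g=g/G$. By (9) and $\nabla f(x_k)=g+O(W\eta_N)$,

$$\mathbb E[e^TH_t\nabla f(x_k)]\ge h_-e^Tg+G\,\mathbb E[e^TQ_t\hat g]-o(G\pi). \tag{15}$$

If $e^Tg\ge G^{1+\alpha/2}$, the first term dominates by Lemma 4, and we are done. We may therefore assume $0\le e^T\hat g\le G^{\alpha/2}=o(1)$.

*Step 1: reduction to one small pair.* For $t-M\le j<t$, let $E_j=\{R_j\le\Lambda G\}$. Then $\mathbb P(E_j)=\Lambda^\alpha\pi$. For $i\ne j$, the set $I_i\setminus I_j$ is nonempty, so $\mathbb P(E_i\cap E_j)=o(\pi)$.

On the complement of $\bigcup_jE_j$, use (10) and Lemma 4. On each $E_j$, use (9) to remove $H_t^0$. This gives

$$\mathbb E[e^TQ_t\hat g]\ge\sum_{j=t-M}^{t-1}\mathbb E[e^TH_t\hat g\,\mathbf 1_{E_j}]-C(\varepsilon+\Lambda^{\alpha-1})\pi-o(\pi). \tag{16}$$

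Fix $j$ and condition on $E_j$. This changes only the law of the radii of $I_j$. Write $X\approx Y$ if

$$\mathbb E[\min\{1,\|X-Y\|\}\mid E_j]\le C_\Lambda\varepsilon+o(1),$$

where $C_\Lambda$ is like $C$ but may also depend on $\Lambda$. Call an event *negligible* if its indicator is $\approx0$.

*Step 2: the neighboring pairs.* Consider the samples of $I_i$ for $t-2M-1\le i<t$. Their number is bounded, and we index them by $l$. Outside a negligible event:

- those not in $I_j$ have $r_l=1$ and $b_l=b_0$;
- those in $I_j$ have $G^2\le r_l\le\Lambda G\le\sqrt G$, and hence $b_l=1/\sqrt n$.

The $\zeta_l$ are still independent and uniform. So the unit vectors $e$, $\hat g$ and $\zeta_l$ have pairwise inner products $\approx0$. The matrix $H$ that multiplies $\zeta_l$ in (8) is independent of $\zeta_l$. By Lemma 2(b), $H\zeta_l\approx\zeta_l/\nu$.

Let $w_l$ denote the weight of a sample in the pair under consideration. For $i\ne j$, formula (8) gives $\nu s_i^*\approx\sum_lw_l\zeta_l$, where the sum runs over the samples of $I_i\setminus I_j$. Outside a negligible event, this sum has norm at least $1/(2mL)$.

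Let $S$ be the span of $e$, $\hat g$ and the directions $\zeta_l$ of $I_j$. It follows that each normalized pair with index $i\ne j$ is $\approx(s,as)$ for some unit vector $s\perp S$.

*Step 3: the small pair.* The matrices $H_{j-1}$ and $H_j$ use only the neighboring pairs of Step 2. By Lemma 2(a) and (b), their restrictions to $S$ are $\approx\nu^{-1}I$. Thus (8) gives

$$\frac{\nu s_j^*}G\approx\bar v:=L\hat g+\sum_lw_l\frac{r_l}G\Big(\zeta_l+\frac e{\sqrt n}\Big)\in S,$$

where the sum runs over the $n$ samples of $I_j$. Near-orthogonality yields

$$\hat g^T\bar v\approx L,\qquad \|\Pi\bar v\|^2\approx L^2+\sum_l\Big(\frac{w_lr_l}G\Big)^2,\qquad e^T\bar v=Le^T\hat g+\frac1{\sqrt n}\sum_l\frac{w_lr_l}G.$$

By the Cauchy–Schwarz inequality, outside a negligible event we have $\hat g^T\bar v\ge L/2$ and $0\le e^T\bar v\le\|\Pi\bar v\|$. Put $v=\bar v/\|\bar v\|$. Lemma 2(a) and (c) now give, outside that event,

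$$e^TH_t\hat g\approx\kappa\,(e^Tv)(\hat g^Tv)\ge0. \tag{17}$$

If in addition $G/2\le R_j\le G$, then $\|\bar v\|\le3L$ and $e^T\bar v\ge1/(2mL\sqrt n)$. The right side of (17) is then at least a constant $c$ that does not depend on $\Lambda$. Before conditioning on $E_j$, this range of $R_j$ has probability $(1-2^{-\alpha})\pi$, by (6). Both sides of (17) are bounded, so

$$\mathbb E[e^TH_t\hat g\,\mathbf 1_{E_j}]\ge\big(c-C_\Lambda\varepsilon-o(1)\big)\pi.$$

*Step 4: choice of constants.* Substituting into (16), we obtain

$$\mathbb E[e^TQ_t\hat g]\ge\big(c-C\Lambda^{\alpha-1}-C_\Lambda\varepsilon-o(1)\big)\pi.$$

First choose $\Lambda$ with $C\Lambda^{\alpha-1}\le c/4$. Then choose $q$ and $d$ with $\varepsilon\le\varepsilon_0$ and $C_\Lambda\varepsilon\le c/4$. For large $N$, inequality (15) gives the claim with $c_1=cq^n/4$. ∎

### E. Divergence Result

*Theorem 1.* Fix admissible parameters and $\alpha\in(0,1/4]$, and take $q$ and $d$ from Lemma 5. Let $x_0$ be arbitrary. Let the step sizes satisfy Assumption 2 with

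$$p:=1-\frac{(3+\alpha)\upsilon}2>0.$$

Then, almost surely, Sd-REG-LBFGS satisfies $\nabla f(x_k)\to0$ and the following.

(A) On Problem A, $\limsup_{k\to\infty}z_k/k^p<0$. In particular, $\|x_k\|\to\infty$.

(B) On Problem B, which requires $\beta\ge\gamma+4\delta$, the iterates are bounded. Their set of accumulation points is the whole segment $\{0\}\times[-1,1]$.

*Proof.* The gradient tends to zero by Lemma 3(b). Put $D_k=e^TH_{t(k)}\nabla f(x_k)$. For dyadic $N$ and $N\le k<2N$, write

$$z_{k+1}-z_k=-\eta_k\mathbb E[D_k\mid\mathcal F_{k-W}]+X_k.$$

Here $X_k$ is $\mathcal F_{k+1}$-measurable, $|X_k|=O(\eta_N)$, and $\mathbb E[X_k\mid\mathcal F_{k-W}]=0$. Along each residue class modulo $W+1$, the $X_k$ are martingale differences. Doob's inequality gives

$$\mathbb E\max_{N\le K\le2N}\Big|\sum_{k=N}^{K-1}X_k\Big|=O(\sqrt{WN}\,\eta_N).$$

This is summable over dyadic $N$ because $\upsilon>1/2$. Hence these maxima tend to zero almost surely.

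Call $N$ *$\omega$-good* if $\chi=\omega$ on $[N^{-2},N^{-\lambda/2}]$ and $\omega\psi'(z_k)\ge0$ for all $N-W\le k<2N$. We claim that almost surely, for every sufficiently large $\omega$-good dyadic $N$,

$$\omega\,\mathbb E[D_k\mid\mathcal F_{k-W}]\ge c_1G_k^{1+\alpha}-O(\eta_N^{3/4})\qquad(N\le k<2N).$$

Indeed, $G_{k-W}\le N^{-\lambda}$ by Lemma 3(b), and $|G_k-G_{k-W}|=O(W\eta_N)$. If $G_{k-W}\ge\eta_N^{3/4}$, Lemma 5 applies. Otherwise both $D_k$ and $G_k$ are $O(\eta_N^{3/4})$.

Sum this inequality over $k$. Since $N\eta_N^{7/4}=o(N^p)$, Lemma 3(c) gives

$$\max_{N\le K\le2N}\omega(z_K-z_N)\le o(N^p),\qquad \omega(z_{2N}-z_N)\le-c'N^p. \tag{18}$$

(A) Every $N$ is $1$-good. The second inequality in (18) gives $z_N\le-c'N^p$ for large dyadic $N$, after decreasing $c'$. The first inequality extends this to all large indices.

(B) The iterates are bounded by Lemma 3(a) and coercivity. For every large $i$, there is a dyadic $N_i$ with

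$$i!\le\tfrac\lambda2\log N_i\qquad\text{and}\qquad 2\log N_i<(i+1)!.$$

Then $\chi=(-1)^i$ on $[N_i^{-2},N_i^{-\lambda/2}]$. For large $i$, the integer $N_i$ cannot be $(-1)^i$-good, because (18) would contradict boundedness. So some $k\ge N_i-W$ satisfies $(-1)^i\psi'(z_k)<0$.

Thus $z_k<-1$ infinitely often and $z_k>1$ infinitely often. Since $f(x_k)\to0$ and $\|x_{k+1}-x_k\|\to0$, the accumulation points are exactly the segment. ∎

*Remark.* Given $\upsilon\in(1/2,2/3)$, a small $\alpha$ makes $p$ positive and as close to $1-3\upsilon/2$ as desired. Once $\alpha$ and the algorithm parameters are fixed, the problem does not depend on the initial point, the step sizes or a time horizon. SGD with the same steps converges almost surely on both problems, by the distance argument based on [3].

*Remark.* Near its minimizers, Problem B satisfies the Łojasiewicz inequality $\|\nabla f\|\ge cf^{2/3}$. Its iterates and martingale noise are bounded, and by Lemma 1 its drift is comparable in size and angle to $-\nabla f$. It therefore meets every hypothesis of the Łojasiewicz convergence theorem of [13] except $\upsilon>2/3$.

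## IV. Convergence Result

We now show that neither the threshold nor the growth exponent can be improved. Part (a) below is essentially known from [13]. We include the short proof because it needs no boundedness assumption and also gives (b).

*Theorem 2.* Let Assumptions 1 and 2 hold. Suppose that $f^*=\inf f$ is finite and that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$. Consider the iteration $x_{k+1}=x_k-\eta_k\bar H_k\bar g_k$, where $\bar H_k$ is symmetric and $\mathcal F_k$-measurable, with $h_-I\preceq\bar H_k\preceq h_+I$. Then the following hold almost surely.

(a) If $\upsilon>2/3$, then $x_k$ converges to a minimizer.

(b) If $\upsilon\le2/3$, then $\|x_k\|=o(k^p)$ for every $p>1-3\upsilon/2$.

(c) Suppose that $f$ is quadratic, and that $\bar H_k$ changes only at deterministic times $k_1<k_2<\cdots$ with $\sum_i\sqrt{\eta_{k_i}}<\infty$. Then $x_k$ converges to a minimizer.

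By Lemma 1, parts (a) and (b) apply to Sd-REG-LBFGS. Every convex quadratic that is bounded below satisfies the assumed inequality.

*Proof.* For large $k$, smoothness gives

$$\mathbb E[f(x_{k+1})-f^*\mid\mathcal F_k]\le(1-\mu h_-\eta_k)(f(x_k)-f^*)+O(\eta_k^2).$$

Since $\eta_k-\eta_{k+1}=o(\eta_k^2)$, induction gives $\mathbb Ef(x_k)-f^*=O(\eta_k)$. Hence $\mathbb EG_k=O(\sqrt{\eta_k})$. By supermartingale convergence, $f(x_k)$ converges almost surely, and its limit must be $f^*$. Now write

$$x_K=x_0-\sum_{k<K}\eta_k\bar H_k\nabla f(x_k)-\sum_{k<K}\eta_k\bar H_k\big(\bar g_k-\nabla f(x_k)\big).$$

The last sum is a martingale bounded in $L^2$, so it converges almost surely.

(a) We have $\mathbb E\sum_k\eta_kG_k<\infty$, so the first sum converges absolutely.

(b) We have $\mathbb E\sum_{k\ge1}k^{-p}\eta_kG_k<\infty$, and Kronecker's lemma applies.

(c) Let $x^*$ be a minimizer, and let $\Pi$ now denote the orthogonal projector onto the range of $\nabla^2f$. Put $T_k=\bar H_k(\Pi\bar H_k\Pi)^+$, where $+$ denotes the pseudoinverse. Then

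$$\|T_k\|\le h_+/h_-,\qquad T_k=T_k\Pi,\qquad (I-T_k)\bar H_k\nabla f(x_k)=0.$$

The points $\tilde x_k=x_k-T_k(x_k-x^*)$ therefore satisfy

$$\tilde x_{k+1}-\tilde x_k=-\eta_k(I-T_k)\bar H_k\big(\bar g_k-\nabla f(x_k)\big)-(T_{k+1}-T_k)\Pi(x_{k+1}-x^*).$$

The first terms sum to a martingale bounded in $L^2$. The second term vanishes unless $k+1=k_i$ for some $i$. In that case its expected norm is $O(\sqrt{\eta_{k_i}})$, because $\|\Pi(x-x^*)\|=O(\|\nabla f(x)\|)$. Hence $\tilde x_k$ converges. Finally, $\|x_k-\tilde x_k\|=O(G_k)\to0$. ∎

*Remark.* By Theorem 1, no constant interval length $L$ prevents divergence. The proof of Lemma 1 does not use the interval length, so it also covers growing intervals. Part (c) then shows that updating the matrix at the times $k_i=i^4$ restores convergence on convex quadratics satisfying the hypotheses of Theorem 2, for every $\upsilon\in(1/2,1)$.

## V. Conclusion

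Uniform eigenvalue bounds and the Robbins–Monro conditions make the gradients of Sd-REG-LBFGS vanish, but they do not make its iterates converge. For smooth convex samples with bounded variance and a Polyak–Łojasiewicz objective, the iterates converge when $\upsilon>2/3$. For each $\upsilon\in(1/2,2/3)$ and each admissible parameter choice, they can diverge on a convex quadratic at nearly the largest possible polynomial rate.

The endpoint $\upsilon=2/3$ is not settled here. Our examples use a large fixed dimension and a noise law with substantial mass near zero at every scale. We do not know whether a finite sum can behave in the same way. The proved drift constant is also small, so the results describe the limits of the convergence theory and do not predict the size of the effect in short runs.
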